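# The Price of Unknown Correspondence in Tree-Line Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-line analysis begins by deciding which branches of different subjects correspond. We study what is lost when this cannot be decided. Our data objects are labellings of a known binary tree with $N$ nodes, such as the subtrees of a full binary tree, and they are known only up to the symmetries of that tree. We prove that the distributions of the projections onto unions of $N^{o(1)}$ tree-lines determine every such object up to $o(N)$ nodes. The exponent is at most $(\log\log N)^{-1/2+o(1)}$. For full binary trees, an exponent of order at least $(\log\log N)^{-1}$ is necessary. We then consider estimating a subtree of a full binary tree, to small constant relative error, from copies in which each deepest node is missed with a fixed probability. A bounded number of copies suffices when the correspondence is known. When it is not, the worst-case number is $\exp\big(N^{(\log\log N)^{-\Theta(1)}}\big)$.

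## 1 Introduction

Object Oriented Data Analysis, introduced by Wang and Marron (2007), treats complicated objects such as trees as single observations. Aydın et al. (2009) made its principal component analysis practical for trees. They projected each tree onto unions of *tree-lines*, found the best lines in linear time, and applied the method to brain arteries. Richer components and backward dimension reduction were developed by Aydın et al. (2012) and Alfaro et al. (2012).

These methods start from a *correspondence*, a decision at each split about which child is the left one. Aydın et al. (2009) compared rules based on thickness and on numbers of descendants, and their findings depended on the rule. They also observed that a few tree-lines give a limited view of the data. This raises two questions. If no correspondence can be trusted, how many tree-lines must be viewed together to see the structure of a tree? And how many subjects are needed to learn the tree that underlies a noisy population?

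Our main contribution is to place both quantities, in the worst case, on an unexpected scale. Consider subtrees of a full binary tree with $N$ nodes, and allow an error of a small constant fraction of $N$. The required number of tree-lines lies between
$$N^{c/\log\log N}\qquad\text{and}\qquad N^{C\sqrt{\log\log\log N/\log\log N}}.$$
It is therefore smaller than every power of $N$ and larger than every power of $\log N$. When the deepest nodes are missed at random, the required number of subjects is exponential in a quantity in the same range. The upper bounds are the harder part. They also hold for attributes on a known binary tree of any shape. We do not close the gap between the two exponents.

The estimation problem is a form of multi-reference alignment. In fixed dimension and high noise, Bandeira, Rigollet and Weed (2017), Perry et al. (2017) and Abbe, Pereira and Singer (2018) relate sample size to the number of moments needed to identify a signal. Romanov, Bendory and Ordentlich (2020) treat cyclic shifts in growing dimension. Here the noise is fixed, the signal is arbitrary, and the group can have $2^{\Theta(N)}$ elements.

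The closest combinatorial work that we know is Babai and Chakraborty (2008), on testing equivalence under a permutation group $G$. When one object is known, their general bound reads on the order of $\log|G|$ coordinates. For a full binary tree this is of order $N$, and we reduce it to $N^{o(1)}$ for tests with two-sided error. Davies, Rácz and Rashtchian (2021) reconstruct labelled trees from noisy copies that retain the left-right order. Ganassali, Massoulié and Semerjian (2022) detect correlation between two random unordered trees.

Subsections 2.1 and 2.2 give the definitions and the main result, Theorem 2.1. Subsection 2.3 treats sample size. Section 3 proves a series of claims and deduces the theorems from them.

## 2 Model and Analysis

Throughout, $\log$ is to base 2, and $\mathrm{TV}$ denotes total variation distance.

### 2.1 Tree Correspondence

**Definition 2.1.** A **frame** is a rooted tree $S$ with $N$ nodes, each having at most two children. A **data tree** is a map $t$ from the nodes of $S$ to a finite alphabet. Let $G$ be the group of root-preserving automorphisms of $S$. The **correspondence-free distance** is
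$$D(s,t)=\min_{g\in G}\big|\{v: s(v)\ne t(gv)\}\big|.$$

Distances of this kind are studied by Wang (2021). Two cases are of main interest.

- **Topology.** The frame is *full* of height $h$, so $N=2^{h+1}-1$, and $t$ is the indicator of a rooted subtree. This is the tree space of Aydın et al. (2009), cut off at height $h$. The group $G$ consists of all changes of correspondence.
- **Attributes.** The frame is a branching structure of any shape shared by the subjects, and $t(v)$ is a categorical attribute of branch $v$.

Errors are measured relative to the size $N$ of the frame. In the topology case our upper bounds are therefore uninformative for trees that occupy a very small part of the full tree.

### 2.2 Tree-Lines

We take the root as the starting tree and identify a tree-line with its path from the root to a leaf of $S$. Aydın et al. (2009) show that projecting a tree onto a union of tree-lines amounts to intersecting it with their paths. Accordingly, the **projection** of a data tree is its restriction to those paths.

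**Definition 2.2.** Let $g$ be uniform on $G$. The **$k$-profile** of $t$ records, for every union of at most $k$ tree-lines, the distribution of the projection of $t\circ g$. The $k$-profile of a data set $T=\{t_1,\dots,t_n\}$ is defined in the same way, with $t$ drawn uniformly from $T$.

For a toy example, take the full frame of height 2 and two trees that contain both children of the root. Let $s$ have two grandchildren under the same child, and let $t$ have one under each child. Their 1-profiles agree, since each line reaches a grandchild with probability $1/2$. Two lines through the same child tell them apart:

| Grandchildren reached | 0 | 1 | 2 |
|---|---|---|---|
| Probability for $s$ | 1/2 | 0 | 1/2 |
| Probability for $t$ | 0 | 1 | 0 |

Iterating this example gives inequivalent trees with equal $k$-profiles for all $k<2^{\lfloor h/2\rfloor}$ (see Subsection 3.4). Exact identification thus needs at least on the order of $\sqrt N$ lines. Our main result shows that approximate identification behaves differently. For a large absolute constant $C$, write
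$$\kappa(N)=\Big\lceil N^{C\sqrt{\log\log\log N/\log\log N}}\Big\rceil,\qquad \varepsilon(N)=e^{-\sqrt{\ln N}}.$$

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $N$.*

*(a) Fix any frame with $N$ nodes and any finite alphabet. For every data tree $t$ there is a randomized test that reads at most $\kappa(N)$ nodes of an unknown data tree $s$. It accepts with probability at least $2/3$ if $D(s,t)=0$, and at most $1/3$ if $D(s,t)>\varepsilon(N)N$. The random choice of nodes depends only on the frame. In particular, two data trees with the same $\kappa(N)$-profile satisfy $D(s,t)\le\varepsilon(N)N$.*

*(b) A full frame with $N$ nodes has two rooted subtrees with $D(s,t)\ge10^{-4}N$ whose $k$-profiles agree for every $k\le N^{c/\log\log N}$. In particular, no test as in (a), even an adaptive one, can read only this many nodes.*

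Whole data sets need only a logarithmic factor more.

**Theorem 2.2.** *There is an absolute constant $C'$ with the following property. In the setting of Theorem 2.1(a), suppose two data sets of $n$ trees have the same $k$-profile for some $k\ge C'\kappa(N)\log(2n)$. Then their members can be matched one to one so that every matched pair is at distance $D$ at most $\varepsilon(N)N$.*

The idea of the upper bound is as follows. Two subtrees are hard to distinguish if a large sample of nodes is needed to tell them apart. We align two such trees from the root downwards and follow this difficulty along a random path. It can decrease quickly only where the subtrees of the first tree are themselves separated at the current level of difficulty. Entropy limits how many such places there are. At these places, a random alignment still has some chance of preserving the difficulty. Consequently, most paths reach a pair of leaves that are still hard to distinguish, and such leaves carry equal labels.

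### 2.3 Sample Size Results

Let the alphabet be $\{0,1\}$, and fix a known detection probability $\rho\in(0,1)$. Each subject is generated independently from an unknown **template** $t$. First, each leaf of the frame with label 1 keeps that label with probability $\rho$ and otherwise receives label 0, independently. Then a uniformly random, unobserved element of $G$ is applied. In the topology case, this amounts to observing an unordered tree in which some of the finest branches were missed.

Let $n^*(S,\rho,\varepsilon)$ be the least number of subjects for which some estimator $\hat t$ satisfies $D(\hat t,t)\le\varepsilon N$ with probability at least $2/3$, for every template.

If the correspondence were known, the support tree of the sample would miss each present leaf with probability $(1-\rho)^n$. By Markov's inequality, $\lceil\rho^{-1}\ln(3/\varepsilon)\rceil$ subjects would suffice, whatever the value of $N$.

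**Theorem 2.3.** *There is an absolute constant $c>0$, and for every $\rho\in(0,1)$ there are $\varepsilon_\rho,C_\rho>0$, such that the following hold for all sufficiently large $N$.*

*(a) For every frame with $N$ nodes,*
$$n^*(S,\rho,\varepsilon(N))\le\exp\big(C_\rho\,\kappa(N)\big).$$

*(b) For a full frame with $N$ nodes, even if the template is known to be a rooted subtree,*
$$n^*(S,\rho,\varepsilon_\rho)\ge\exp\big(N^{c/\log\log N}\big).$$

We close this section with the consequences and limits of these results.

- The bound in (b) covers every method that computes a correspondence from the observed topologies. This includes descendant correspondence and joint optimization over all subjects.
- Principal component tree-lines are computed from node frequencies, whose population values here are $t(v)$ or $\rho t(v)$. By rounding, (b) also applies to estimating these frequencies, up to correspondence, with total error $\rho\varepsilon_\rho N/2$.
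- The bounds are asymptotic and concern the worst template. They do not assert that a particular anatomical data set is difficult.
- We bound the numbers of lines and subjects, and make no claim about computing time.

## 3 Proofs

In Subsections 3.1 and 3.2, the letter $k$ denotes a level of difficulty, not a number of lines.

### 3.1 A Walk Among Obstacles

The first claim uses the duality between disjoint paths and cuts. The intuition that a long chain of unreliable steps needs growing redundancy is familiar from line networks; see Niesen, Fragouli and Tuninetti (2007).

**Claim 3.1.** *Let $H\ge2$ and $B\ge1$ be integers, let $0<\alpha<1$, and let $(\mathcal F_j)_{j=0}^H$ be a filtration. For $1\le j\le H$ and $k\in\mathbb Z$, let $\omega(j,k)\in\{0,1,\dots\}\cup\{\infty\}$ be $\mathcal F_j$-measurable, with*
$$\Pr\big(\omega(j,k)=\infty\mid\mathcal F_{j-1}\big)\le\alpha,\qquad \sum_k E\big[\omega(j,k)\mathbf 1_{\{\omega(j,k)<\infty\}}\mid\mathcal F_{j-1}\big]\le\alpha B.$$
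*Let $\xi_1,\dots,\xi_H$ be independent uniform variables on $(0,1)$, independent of $\mathcal F_H$. A walk starts at a fixed integer $k_0=K$. At time $j$ it stays if $\xi_j\le2^{-\omega(j,k_{j-1})}$, and otherwise moves down by one. Then, with $x=\alpha^2H/\ln(H+1)$,*
$$\Pr(k_H<K-4\alpha H)\le e^{-\alpha^2H}+\exp\big(-2^{-B}x/B\big).$$

**Proof:** Fix a set of times $X$ with $|X|\le x$. Define trajectories $T_0,\dots,T_B$, all starting at $K$. At a time $j\in X$, all move down by one. At a time $j\notin X$, put $w=\omega(j,T_i(j-1))$. Then $T_i$ stays if
$$w\le i\quad\text{and}\quad T_{i-w}(j-1)=T_i(j-1),$$
and otherwise moves down by one.

By induction, $T_0\le\dots\le T_B$ at all times. Indeed, the trajectories at a level $k$ have consecutive indices. At a time outside $X$, the first $\omega(j,k)$ of them move down, or all of them if there are fewer. This preserves the order.

The trajectories are adapted to the filtration. Hence at a time $j\notin X$, the fraction that move down has conditional mean at most $\alpha+\alpha B/(B+1)\le2\alpha$. By the Azuma–Hoeffding inequality, these fractions sum to at most $3\alpha H$, except with probability $e^{-2\alpha^2H}$. Since $T_B$ is the highest trajectory and $x\le\alpha H$, this gives
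$$T_B(H)\ge K-4\alpha H.\tag{3.1}$$
There are at most $(H+1)^x=e^{\alpha^2H}$ choices of $X$. So (3.1) holds for all of them at once, except with probability $e^{-\alpha^2H}$. Condition on weights for which it does.

A *route* starts at $K$ and at each time stays or moves down by one. Its *cost* is the sum of the weights at the points where it stays. For all $i$ and $j$, some route reaches $T_i(j)$ at time $j$, has cost at most $i$, and never stays at a time in $X$. To see this, extend the route of $T_{i-w}$ when $T_i$ stays, and the route of $T_i$ when it moves.

Thus, for every $X$, some route of cost at most $B$ ends at or above $K-4\alpha H$ and never stays at a time in $X$. It has at most $B$ stays of positive weight. Start with $X=\emptyset$, choose such a route, add the times of these stays to $X$, and repeat. We obtain at least $x/B$ routes whose stays of positive weight occur at disjoint sets of times.

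Call a route *open* if $\xi_j\le2^{-w}$ at each of its stays, where $w$ is the weight there. The chosen routes are open independently, each with probability at least $2^{-B}$. The walk never passes below an open route, because whenever the two meet and the route stays, so does the walk. The probability that no chosen route is open is at most $\exp(-2^{-B}x/B)$. ∎

### 3.2 Probing a Full Tree

Let $\Gamma_h$ be the automorphism group of the full binary tree of height $h$, acting on its leaves $\{0,1\}^h$. An **array** of height $h$ is a map from these leaves to a finite alphabet. Let $\Delta(a,b)$ be the minimum, over $\gamma\in\Gamma_h$, of the fraction of leaves at which $a$ and $b\circ\gamma$ differ.

For large $h$, set
$$\lambda=\log h,\qquad \alpha=\sqrt{\frac{\log\lambda}{\lambda}},\qquad L=\Big\lfloor\frac{\alpha\lambda}{20}\Big\rfloor,\qquad M=2^L,$$
$$\beta=(\alpha/16)^2,\qquad r=\Big\lceil2\beta^{-2}\ln\frac{2M(M+1)}{\beta}\Big\rceil .$$
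Note that $r$ is bounded by a polynomial in $\lambda$.

An array $a$ of height $jL$ consists of $M$ subarrays $a_p$ of height $(j-1)L$, indexed by $p\in\{0,1\}^L$. For all $\gamma,\gamma'\in\Gamma_L$,
$$\Delta(a,b)\le\frac1M\sum_{x\in\{0,1\}^L}\Delta(a_{\gamma x},b_{\gamma'x}).\tag{3.2}$$

For $k\ge1$ we define a random **probe** $U_{j,k}$ of arrays of height $jL$. The probe $U_{0,k}$ reads the only leaf. For $j\ge1$, a *batch of order $i$* from a subarray is the list of outcomes of $r$ independent runs of $U_{j-1,i}$ on it. The probe $U_{j,k}$ draws $\gamma$ uniformly from $\Gamma_L$ and returns the following independently drawn batches, without revealing $\gamma$:

- $Y$: for each slot $x\in\{0,1\}^L$, one batch of each order $1,\dots,k-1$ from $a_{\gamma x}$;
- $Z$: one batch of order $k$ from $a_{\gamma0}$, where $0$ is the all-zero slot.

By induction, the law of the outcome is the same for arrays at distance $\Delta=0$. Since $M^k+M\sum_{i<k}M^i\le3M^k$, induction also shows that
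$$U_{j,k}\text{ reads at most }(3r)^jM^k\text{ leaves.}\tag{3.3}$$

Write $P_a$ for the law of the outcome of $U_{j,k}$ on $a$. Write $P_\nu$ for that law when the array is first drawn from a distribution $\nu$. Define
$$V_j(a,k)=\max\Big\{\min_{b\in\operatorname{supp}\nu}\Delta(a,b)\;:\;\mathrm{TV}(P_a,P_\nu)\le\beta\Big\},$$
and put $V_j(a,0)=1$. Then $V_0(a,k)=0$ for $k\ge1$. Also, $V_j(a,k)$ is nonincreasing in $k$, because the outcome of $U_{j,k+1}$ contains an outcome of $U_{j,k}$.

Every $\nu$ supported on $\{b:\Delta(a,b)>V_j(a,k)\}$ has $\mathrm{TV}(P_a,P_\nu)>\beta$. By the minimax theorem, there is a function $\varphi_{a,k}$ of the outcome, with values in $[0,1]$, such that
$$\Delta(a,b)>V_j(a,k)\quad\Longrightarrow\quad E_a\varphi_{a,k}-E_b\varphi_{a,k}>\beta.\tag{3.4}$$

The next claim is the central step. Its use of the chain rule for information follows the conditioning arguments of Montanari (2008) and Raghavendra and Tan (2012).

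**Claim 3.2.** *Let $a$ have height $jL$ with $j\ge1$, and let $p$ be uniform on $\{0,1\}^L$. There are random variables $\omega_k\in\{0,1,\dots\}\cup\{\infty\}$, for $k\ge1$, jointly distributed with $p$, such that*
$$\Pr(\omega_k=\infty)\le\alpha,\qquad \sum_kE\big[\omega_k\mathbf 1_{\{\omega_k<\infty\}}\big]\le4L,$$
*and*
$$V_j(a,k)\le E\Big[2^{-\omega_k}V_{j-1}(a_p,k)+(1-2^{-\omega_k})V_{j-1}(a_p,k-1)\Big].\tag{3.5}$$

**Proof:** Given $p$, let $Z_1,Z_2,\dots$ be independent batches of orders $1,2,\dots$ from $a_p$. Let $I_k=I(p;Z_k\mid Z_1,\dots,Z_{k-1})$ be the conditional mutual information in bits. The chain rule gives
$$\sum_kI_k\le L.\tag{3.6}$$
It suffices to construct each pair $(p,\omega_k)$ separately, with $E[\omega_k\mathbf 1_{\{\omega_k<\infty\}}]\le4I_k$, and then draw the $\omega_k$ independently given $p$.

Fix $k$, and let $\nu$ attain $V_j(a,k)$. Let $P$ be the law of $(\gamma,Y,Z)$ when $U_{j,k}$ is run on $a$, and put $p=\gamma0$. Let $Q$ be the corresponding law of $(b,\gamma',Y,Z)$ with $b$ drawn from $\nu$. The two laws of $(Y,Z)$ are within $\beta$ in total variation.

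*Step 1: faithful batches.* Call a batch of order $i$ *faithful* to a subarray $e$ if, for each of the $M$ functions $\varphi_{a_u,i}$, its batch average is within $\beta/2$ of its expectation under $e$. By Hoeffding's inequality, a batch drawn from $e$ fails to be faithful to $e$ with probability at most
$$2M\exp(-r\beta^2/2)\le\frac{\beta}{M+1}.$$
If one batch of order $i$ is faithful to both $a_u$ and $e$, then (3.4) gives
$$\Delta(a_u,e)\le V_{j-1}(a_u,i).\tag{3.7}$$

Say that $Y$ *fits* $(a,\gamma)$ if, in every slot $x$, its batch of order $k-1$ is faithful to $a_{\gamma x}$. For $k=1$ this condition is empty. Define fitting $(b,\gamma')$ in the same way.

*Step 2: a random alignment.* Under each of $P$ and $Q$, the variable $Y$ fits the pair that produced it with probability at least $1-\beta$. Since $3\beta<1$, some value of $Y$ fits both a pair $(a,\gamma)$ and a pair $(b,\gamma')$ with $b\in\operatorname{supp}\nu$. Every such $b$ satisfies $V_j(a,k)\le\Delta(a,b)$. Hence (3.2) and (3.7) give
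$$V_j(a,k)\le\overline V:=\frac1M\sum_uV_{j-1}(a_u,k-1).\tag{3.8}$$

Now draw $(\gamma,Y)$ from $P$, and then draw $(b,\gamma')$ from $Q(\cdot\mid Y)$. Let $\mathcal E_x$ be the event that $Y$ fits both pairs and
$$\Delta(a_{\gamma x},b_{\gamma'x})\le V_{j-1}(a_{\gamma x},k).$$
If $Q(Y)=0$, declare that every $\mathcal E_x$ fails. Put $d_u=V_{j-1}(a_u,k-1)-V_{j-1}(a_u,k)\ge0$. For every outcome,
$$V_j(a,k)\le\overline V-\frac1M\sum_x\mathbf 1_{\mathcal E_x}\,d_{\gamma x}.$$
This follows from (3.2) and (3.7) when $Y$ fits both pairs, and from (3.8) otherwise.

Relabelling the slots by an element of $\Gamma_L$ preserves the joint law of $(\gamma,Y,b,\gamma')$, and $\Gamma_L$ is transitive on slots. All terms of the sum therefore have the same expectation, so
$$V_j(a,k)\le\overline V-E[\mathbf 1_{\mathcal E_0}\,d_p].\tag{3.9}$$

*Step 3: the probability of $\mathcal E_0$.* Let $Q^\circ(y,z)$ be the $Q$-probability that $(Y,Z)=(y,z)$, that $Y$ fits $(b,\gamma')$, and that $Z$ is faithful to $b_{\gamma'0}$. The total mass of $Q^\circ$ is at least $1-\beta$. Where $P(y,z)>0$, define
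$$R(y,z)=\min\Big\{1,\frac{Q^\circ(y,z)}{Q(y)P(z\mid y)}\Big\},$$
with $R=0$ if $Q(y)=0$. When $Q(y)>0$ we have
$$P(y,z)-\frac{P(y)}{Q(y)}Q^\circ(y,z)=\big[P(y,z)-Q^\circ(y,z)\big]+\frac{Q^\circ(y,z)}{Q(y)}\big[Q(y)-P(y)\big].$$
Taking positive parts and summing gives
$$E_P(1-R)\le\sum_{y,z}\big(P(y,z)-Q^\circ(y,z)\big)_++\sum_y\big(Q(y)-P(y)\big)_+\le3\beta .$$

Given $(\gamma,Y)$, let $\psi(z)=R(Y,z)$ if $Y$ fits $(a,\gamma)$ and $z$ is faithful to $a_p$. Otherwise let $\psi(z)=0$. Let $\mu_p$ be the law of a batch of order $k$ from $a_p$, and put
$$m=\sum_z\mu_p(z)\psi(z),\qquad m'=\sum_zP(z\mid Y)\psi(z).$$
Step 1 and the bound on $R$ show that
$$E(1-m)\le4\beta.\tag{3.10}$$

We also have
$$\Pr(\mathcal E_0\mid\gamma,Y)\ge m'.\tag{3.11}$$
To check this, assume that $Y$ fits $(a,\gamma)$ and $Q(Y)>0$, since otherwise $m'=0$. Draw an extra batch of order $k$ from $b_{\gamma'0}$. By (3.7), $\mathcal E_0$ holds if $Y$ fits $(b,\gamma')$ and the extra batch is faithful to both $b_{\gamma'0}$ and $a_p$. The conditional probability of this is the sum of $Q^\circ(Y,z)/Q(Y)$ over the batches $z$ faithful to $a_p$. That sum is at least $m'$.

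*Step 4: information.* Let $J$ be the Kullback–Leibler divergence of $\mu_p$ from $P(Z\in\cdot\mid Y)$, in bits. Slot $0$ of $Y$ contains batches of orders $1,\dots,k-1$ from $a_p$. Writing $\operatorname{Ent}$ for entropy, we get
$$EJ=\operatorname{Ent}(Z\mid Y)-\operatorname{Ent}(Z\mid p)\le I_k .$$
Let $\eta$ be the binary entropy function. The data processing inequality, applied to the randomized test $\psi$, gives $J\ge m\log(1/m')-\eta(m)$. Hence
$$m'\ge\sigma\,2^{-2J},\qquad\text{where }\sigma=\mathbf 1_{\{m\ge1/2\}}\,2^{-2\eta(m)}.\tag{3.12}$$
By (3.10), Markov's inequality, the concavity of $\eta$, and $\eta(u)\le2\sqrt u$,
$$E(1-\sigma)\le\Pr(m<1/2)+2E\eta(m)\le8\beta+2\eta(4\beta)\le16\sqrt\beta=\alpha .$$

Given $(\gamma,Y)$, let $\omega_k=\infty$ with probability $1-\sigma$. Otherwise let $\omega_k$ be Poisson with mean $4J$. Then $\Pr(\omega_k=\infty)\le\alpha$ and $E[\omega_k\mathbf 1_{\{\omega_k<\infty\}}]\le4I_k$. By (3.11) and (3.12),
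$$E[2^{-\omega_k}\mid\gamma,Y]=\sigma e^{-2J}\le\Pr(\mathcal E_0\mid\gamma,Y).$$
Substituting in (3.9) proves (3.5). ∎

**Claim 3.3.** *For large $h$ and every array $a$ of height $h$, there is a test that reads $2^{O(\alpha h)}$ leaves of an unknown array $b$. It accepts with probability at least $2/3$ if $\Delta(a,b)=0$, and at most $1/3$ if $\Delta(a,b)>\exp(-h^{2/3})$. The random choice of leaves depends only on $h$.*

**Proof:** Let $H=\lceil h/L\rceil$. Extend all arrays to height $HL$ by copying each label downwards, which does not change $\Delta$. Put $K=\lfloor4\alpha H\rfloor+1$.

Starting from $a^{(0)}=a$, apply Claim 3.2 to $a^{(j-1)}$ with fresh randomness. Let $a^{(j)}$ be the chosen subarray, and let $\omega(j,k)$ be the resulting weights, with $\omega(j,k)=0$ for $k\le0$. These weights satisfy the hypotheses of Claim 3.1 with
$$B=\lceil4L/\alpha\rceil\le\lambda/5+1 .$$

Let $k_j$ be the walk of that claim. By (3.5), the process $V_{H-j}(a^{(j)},k_j)$ is a submartingale. Its final value is $\mathbf 1_{\{k_H=0\}}$. Since $2^B\le2h^{1/5}$, Claim 3.1 gives
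$$V_H(a,K)\le\Pr(k_H=0)\le\exp\big(-h^{4/5-o(1)}\big)\le\exp(-h^{2/3}).$$

Run $U_{H,K}$ independently $\lceil3\beta^{-2}\rceil$ times. Accept if the average of $\varphi_{a,K}$ is at least $E_a\varphi_{a,K}-\beta/2$. The error bounds follow from (3.4) and Hoeffding's inequality. By (3.3), the logarithm of the number of leaves read is at most
$$H\log(3r)+KL+O(\log\lambda)=O\Big(\frac{h\log\lambda}{\alpha\lambda}+\alpha h\Big)=O(\alpha h).\qquad∎$$

### 3.3 Arbitrary Frames

Claim 3.3 does not depend on the alphabet, so the shape of a frame can be stored in the labels. We use the interval method of sampling from fair bits; see Han and Hoshi (1997).

**Claim 3.4.** *Let $S$ have $N\ge2$ nodes, and let $h=\lceil7\log N\rceil$. There is a map $t\mapsto F_t$ from data trees to arrays of height $h$ such that each entry of $F_t$ depends on at most one fixed node of $t$, and*
$$\frac{D(s,t)-4}{N}\le\Delta(F_s,F_t)\le\frac{D(s,t)}N .$$

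**Proof:** Call a node *symmetric* if it has two children with isomorphic subtrees. The *core* of a rooted tree consists of the nodes with no symmetric proper ancestor. Partition the tree into *parts*: one singleton for each core node and, for each symmetric core node, the union of the two subtrees below it.

Automorphisms fix the core and act independently on the other parts. So $D$ is a sum over parts, and a part with two subtrees contributes the smaller of the sums from its two pairings. Order the parts once for each isomorphism class of trees.

We sample a uniform node as follows. Divide $[0,1]$ into intervals proportional to the sizes of the parts. Read *choice bits*, the binary digits of a uniform number, until its dyadic interval lies in one part. If the part is a singleton, stop. Otherwise read one *side bit* to select one of the two subtrees, and repeat there with fresh bits.

There are at most $\log N+1$ rounds. Condition on the parts and sides selected. The numbers of choice bits in the rounds are then independent. For a part of probability $w$, more than $i$ bits are needed with conditional probability at most $2^{1-i}/w$, because the dyadic interval must straddle an endpoint of the part. The excess $e$ over $\log(1/w)$ therefore satisfies $\Pr(e>y)\le2^{2-y}$, which gives $E2^{e/2}\le4$.

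The total number of bits is $\log N$ plus the sum of the excesses. So the probability $\tau$ of needing more than $h$ bits satisfies
$$\tau\le4^{\log N+1}\,2^{-3\log N}=4/N.$$

For $x\in\{0,1\}^h$, let the *record* of $x$ be the string obtained by blanking its side bits and unused bits. The record of a prefix determines the role of the next bit. Let $F_t(x)$ consist of the record and the label of the sampled node. Use a dummy label if sampling has not stopped.

Suppose an alignment of $F_s$ and $F_t$ matches two prefixes with equal records and then exchanges the values of a choice bit. All leaves below them disagree, so some optimal alignment never does this. At a side bit, it takes the better of the two pairings.

Thus $\Delta(F_s,F_t)$ and $D(s,t)/N$ obey the same recursion on matched prefixes: average at choice bits, and minimize the average over the two pairings at side bits. The only difference is that unfinished strings contribute $0$ to the former and a number in $[0,1]$ to the latter. Such strings have probability $\tau$, which proves the claim. ∎

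### 3.4 Trees That Are Hard to Tell Apart

The construction iterates a polynomial secret-sharing scheme in the style of Shamir (1979). Iterated substitution is also the source of lower bounds for reconstructing words from subsequences; see Dudík and Schulman (2003).

**Claim 3.5.** *Fix an integer $\ell\ge0$. For all large $h$ there are an integer $m\ge h/(5\log h)$ and two rooted subtrees $s,t$ of the full frame of height $h$ such that:*

1. *$D(s,t)\ge2^{h-\ell-8}/6$.*
2. *Their $k$-profiles agree for all $k<2^m$.*
3. *If $\ell$ is large enough in terms of $\rho$, the laws of one subject under the templates $s$ and $t$ are within $2^{-2^m}$ in total variation.*

**Proof:** All our trees contain every non-leaf node of their frame, so they are arrays over $\{0,1\}$. Let $q_i=2^{\lceil2\log(i+3)\rceil}$ and $M_i=q_i^2$. Then $q_0=16$ and $q_{i+1}\le2q_i$. At stage $i$ we construct $M_i$ arrays, called *symbols*.

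Let $a$ be the all-one array of height $\ell$, and let $b$ differ from it at one leaf. The 256 symbols of stage 0 have height $\ell+8$. For $j=0,\dots,255$, the $j$th consists of $j$ copies of $b$ and $256-j$ copies of $a$.

To pass to stage $i+1$, index the symbols of stage $i$ by $\mathbb F_{q_i}^2$. Take a full tree with $M_i$ slots $(u,x)\in\mathbb F_{q_i}^2$, where $u$ is the first half of the address and $x$ the second. For a polynomial $f$ of degree at most 3 with $f(0)=0$, place the symbol $(x,u+f(x))$ in slot $(u,x)$. There are $q_i^3\ge M_{i+1}$ such polynomials, and we keep $M_{i+1}$ of the resulting arrays. Each new symbol contains every old symbol exactly once.

Let $m$ be the last stage of height at most $h$. Each stage adds at most $4\log(h+3)+2$ levels, so $m\ge h/(5\log h)$ for large $h$. Form $s$ and $t$ from two different symbols of stage $m$, placing identical copies under a full tree to reach height $h$. Fewer than $M_m$ copies are needed.

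*Distance.* Symbols of stage 0 have different numbers of ones, so their distances $\Delta$ are at least $2^{-\ell-8}$. An automorphism maps each group of slots with a fixed $u$ onto another such group. For $f\ne f'$, the equation $u+f(x)=u'+f'(x)$ has at most three solutions. So at most a fraction $3/q_i$ of matched slots hold equal symbols. Part 1 follows, since copying preserves $\Delta$ and
$$\prod_{i\ge0}(1-3/q_i)\ge\prod_{n\ge3}(1-4/n^2)=1/6 .$$

*Profiles.* Suppose that, after a uniform automorphism, the law of the labels on any set of fewer than $2^i$ leaves is the same for all symbols of stage $i$. This is trivial for $i=0$. A set of fewer than $2^{i+1}$ leaves has $2^i$ or more members in at most one slot. Given the arrangement of the old symbols, the slots are independent, and the laws in all other slots do not depend on their symbols. The exceptional slot holds a uniformly random old symbol. So the joint law does not depend on the new symbol. Induction gives part 2.

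*Noise.* After deletion and a uniform automorphism, the set of ones in $a$ or in $b$ is uniform given its size. The distance between the two laws is thus
$$\mathrm{TV}\big(\mathrm{Bin}(2^\ell,\rho),\,\mathrm{Bin}(2^\ell-1,\rho)\big),$$
which tends to 0 as $\ell\to\infty$. For large $\ell$, the observation laws of the symbols of stage 0 therefore share a common component of mass $1-p_0$, where $p_0=1/(32M_0^2)$.

Suppose the laws at stage $i$ share a component of mass $1-p_i$. In a new symbol, let each slot independently use that component with probability $1-p_i$. On the event that at most one slot does not use it, the law is the same for all new symbols. This is because the exceptional slot again holds a uniform old symbol. So we may take $p_{i+1}=(M_ip_i)^2$.

Since $M_{i+1}\le4M_i$, the numbers $y_i=16M_i^2p_i$ satisfy $y_{i+1}\le y_i^2$, and $y_0=1/2$. The laws under $s$ and $t$ therefore differ by at most $M_mp_m\le y_m\le2^{-2^m}$. ∎

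The profile argument uses only that every new symbol contains the old symbols in equal proportions. It therefore also applies to the substitution that replaces two symbols $a,b$ by $((a,a),(b,b))$ and $((a,b),(a,b))$. This adds two levels and preserves inequivalence, which proves the statement following the toy example.

### 3.5 Proofs of the Theorems

**Proof of Theorem 2.1:** For (a), apply the test of Claim 3.3 to the arrays of Claim 3.4. With $h=\lceil7\log N\rceil$, it reads at most $\kappa(N)$ nodes if $C$ is large. It has the stated error bounds because $\exp(-h^{2/3})+4/N\le\varepsilon(N)$ for large $N$. The probability that it accepts $s\circ g$, for uniform $g$, depends only on the $\kappa(N)$-profile of $s$. This gives the last assertion of (a).

For (b), use Claim 3.5 with $\ell=0$. Then $D(s,t)\ge N/3072$, and $2^m>N^{c/\log\log N}$ for a suitable $c$. For an adaptive procedure reading $k$ nodes of $s\circ g$ or $t\circ g$, the probability of each transcript is determined by the $k$-profile. So the procedure cannot distinguish them. ∎

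**Proof of Theorem 2.2:** Let the data sets be $T=\{t_1,\dots,t_n\}$ and $T'$. Repeat the common random choice of nodes $O(\log(2n))$ times on one unknown tree. Majority votes then give tests for all of $t_1,\dots,t_n$, each with error at most $\delta=1/(4n^2)$.

For $I\subseteq\{1,\dots,n\}$, let $n_I$ be the number of members of $T'$ within distance $\varepsilon(N)N$ of some $t_i$ with $i\in I$. Consider the event that at least one test indexed by $I$ accepts. For a random member of $T$ with a random correspondence, its probability is at least $|I|/n-\delta$. For $T'$ it is at most $n_I/n+n\delta$.

These probabilities are equal because the profiles agree. Hence $n_I\ge|I|-1/2$, and so $n_I\ge|I|$. Hall's marriage theorem gives the matching. ∎

**Proof of Theorem 2.3:** For (a), write $\kappa=\kappa(N)$. For each set $A$ of at most $\kappa$ nodes, define
$$\theta_A(t)=E_g\prod_{v\in A}t(gv).$$
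The same product for an observed subject has mean $\rho^{j}\theta_A(t)$, where $j$ is the number of leaves of the frame in $A$. There are at most $(N+1)^\kappa$ such sets. By Hoeffding's inequality,
$$O\big((3/\rho)^{2\kappa}\kappa\log N\big)\le\exp(C_\rho\kappa)$$
subjects suffice to estimate all the $\theta_A(t)$ within $3^{-\kappa-2}$, with probability at least $2/3$. Let $\hat t$ be any template that agrees with all the estimates to this accuracy, if one exists.

A $[0,1]$-valued function of $\kappa$ binary variables is a multilinear polynomial whose coefficients have absolute sum at most $3^\kappa$. So, on the event above, the test for $t$ from Theorem 2.1 accepts $t\circ g$ and $\hat t\circ g$ with probabilities that differ by at most $2/9$. This is less than $1/3$, so $D(\hat t,t)\le\varepsilon(N)N$.

For (b), take $\ell$ as in part 3 of Claim 3.5, and let $\varepsilon_\rho=2^{-\ell-13}$. The two templates satisfy $D(s,t)>2\varepsilon_\rho N$. An estimator that succeeds for both therefore distinguishes them with error at most $1/3$. The total variation distance between the two laws of $n$ subjects must then be at least $1/3$. It is at most $n2^{-2^m}$, so
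$$n\ge2^{2^m}/3\ge\exp\big(N^{c/\log\log N}\big)$$
for a suitable absolute constant $c$ and all large $N$. ∎
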